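# Controller Synthesis for Flexible Plans against Arbitrary Independent Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flexible plans produced by timeline-based planners tolerate uncertain durations, but not general nondeterminism. Timeline-based games handle both, at the price of a deterministic arena of doubly exponential size. We show that no arena is needed to execute a given plan. We assume that the controller has finitely many events and decides only whether and when to execute them, and that its objective is a conjunction of difference constraints. We also assume that the environment consists of mutually independent processes, each launched by one event and unaffected by the controller afterwards. The processes are otherwise arbitrary: they may branch, run forever, have infinitely many states, and hide part of their behavior. We prove that synthesis then reduces in polynomial time to queries about at most two behaviors of a single process. The reduction yields the most permissive controller, and a strategy that is earliest in every scenario. With binary constants and partial observation, the problem is in P for processes given by difference bound matrices or finite automata, PSPACE-complete for timed automata, and EXPSPACE-complete for timelines with synchronization rules. In particular, dynamic controllability of flexible plans with external timelines is decidable in polynomial time.

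## 1. Introduction

An autonomous agent must find a plan and then carry it out in a world that it only partly controls. *Timeline-based planning* was designed, in the space sector, to support both tasks [Mus94]. It describes a system by state variables, whose histories are called *timelines*, and constrains these histories by *synchronization rules*.

A timeline-based planner returns a *flexible plan*, which fixes the activities and leaves their timing open [COU16]. The plan is usable if it is *dynamically controllable*, that is, if an executive can choose the timing on the basis of what it has seen so far. This is checked by a translation into timed games [CO15]. The environment allowed by the model is weak, since everything it will do is known in advance except for the timing.

*Timeline-based games* remove this limitation, but solving them is 2EXPTIME-complete [GMO+20]. Acampora, Geatti, Gigante, Montanari, and Picotti [AGG+24] synthesize controllers for these games from a deterministic arena of doubly exponential size. They ask how the state explosion can be avoided, and whether there are expressive fragments of lower complexity.

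Games add two things to flexible plans: a controller that chooses its activities, and a nondeterministic environment. This paper isolates the cost of the second. We study *execution games*, which make three assumptions.

1. The controller has finitely many events. It decides whether and when to execute each of them.
2. Each event launches an environment process. Different processes are independent, and a launched process is no longer influenced by the controller.
3. The objective is a conjunction of difference constraints between events and time points of the processes.

Nothing is assumed about what happens inside a process. Its time points may be correlated, hidden, announced in advance, or absent. The controller sees all its observations as they come, and may use them to schedule any event.

Our main result (Theorem 5.1) is that such a game is solved by polynomially many arithmetic operations and local queries. A query asks either for the extreme value of a time point, or whether *two* behaviors of *one* process impose incompatible demands before they can be told apart. The algorithm determinizes nothing and never forms the product of different processes. It outputs polynomially many timers, which describe exactly the winning strategies. One of these strategies executes every event, in every scenario, at least as early as any other.

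The table lists the consequences, for binary constants and partial observation (Theorem 5.3). Its last column refers to general games, where the controller interacts with the environment at every step.

| Processes given by | Execution games | General games |
|---|---|---|
| difference bound matrices | in P | |
| finite automata | in P | EXPTIME-complete [Rei84] |
| timed automata | PSPACE-complete | undecidable [BDMP03] |
| synchronization rules | EXPSPACE-complete | 2EXPTIME-complete with full observation [GMO+20] |

In the last two rows, synthesis costs no more than reachability and plan existence, respectively. The first row gives a polynomial algorithm for the dynamic controllability of flexible plans (Corollary 5.4).

Section 2 discusses earlier work, and Section 3 defines execution games. Section 4 constructs the network of constraints that replaces the arena. Section 5 derives the controller and the complexity results, and Section 6 concludes. Technical proofs are in the appendix.

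## 2. Related work

Flexible plans were formalized by Cialdea Mayer et al. [COU16], and we follow the presentation in [GMC+18]. Without uncertainty, plan existence is EXPSPACE-complete [GMCO17], and solution plans are recognized by nondeterministic automata of doubly exponential size [DGMS18]. Della Monica et al. [DMS25] obtain a singly exponential deterministic arena for the *eager* fragment, whose rules are qualitative and free of disjunctions. Our restriction is of a different kind, as it limits the controller and leaves the rules inside a process arbitrary.

The closest results concern *simple temporal networks with uncertainty* (STNUs), where the environment picks durations independently from intervals. Morris et al. [MMV01] introduced wait constraints to check their dynamic controllability, which is decidable in cubic time [Mor14]. Moffitt [Mof07] added hidden time points, and Bhargava et al. [BMW18] solved the case of observations with variable delay. Bit-Monnot and Morris [BM23] gave a polynomial algorithm for partially observable STNUs. They separate local problems, on groups of hidden points, from a global propagation. All these algorithms rely on independent interval durations. This assumption already fails for the external timelines of a flexible plan, whose end times, durations, and mutual distances are constrained simultaneously. We know of no earlier polynomial bound for that case.

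We borrow several ideas. Composing a nonnegative edge with a negative one, in an order dictated by the negative edges, comes from [Mor14]. So does the aim of obtaining a network that can be executed without dead ends. Our definition of strategy follows Hunsberger [Hun09]. Comparing two runs with equal observations is the twin construction of fault diagnosis [JHCK01] and prediction [GL09, CG13]. Optimal timing has been described in terms of knowledge by Gonczarowski and Moses [GM13]. The existence of an earliest strategy was suggested by the pointwise-minimum argument for matchings in [AGG+24].

What is new is that propagation needs nothing from a process except worst-case bounds (Lemma 4.2), and that one test on pairs of behaviors makes it complete for all processes.

## 3. Preliminaries

### 3.1. Timelines and flexible plans

A *state variable* $x$ has a finite set of values. Each value has a set of allowed successors and bounds on its duration, and is either controllable or uncontrollable. A *token* is an interval of positive integer length on which $x$ holds a value $v$. It is delimited by the *actions* $\mathsf{start}(x,v)$ and $\mathsf{end}(x,v)$. A *plan* gives each variable a finite sequence of adjacent tokens, from time $0$ to a common horizon, that respects successors and durations.

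An *atom* $T\le_{l,u}T'$ requires $l\le T'-T\le u$, where the *terms* $T,T'$ denote endpoints of named tokens. An *existential statement* asks for tokens with given values that satisfy a conjunction of atoms. A *synchronization rule* requires a disjunction of existential statements to hold, either once or for every token with a given value, called the *trigger*. A *solution plan* is a plan that satisfies all the rules.

A *flexible plan* fixes the sequence of values of each variable. It gives bounded intervals for the duration and the end time of each token, and lists atoms between specific tokens. Some variables are *external*, and the part of the flexible plan that describes them is an assumption. The environment picks any timing that satisfies this assumption, and any allowed duration for the other uncontrollable tokens. The flexible plan is *dynamically controllable* if the controller, which sees each token end, can end the controllable tokens so that all remaining constraints hold.

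A *difference bound matrix* (DBM) $D$ represents the constraints $y_i-y_j\le D[i,j]$. We assume that its entries are tight, which shortest paths achieve in polynomial time.

### 3.2. Processes

**Definition 3.1 (Process).** A *process* is a nonempty set $\Omega$ of *behaviors* with a function $\mathrm{sep}:\Omega^2\to(0,\infty]$ such that, for every $\theta\ge0$, the relation $\mathrm{sep}(s,s')>\theta$ is an equivalence. We write $K_\theta(s)$ for the class of $s$. A *milestone* is any function $\Omega\to\mathbb R\cup\{\infty\}$.

All times in a process are measured from its launch. The controller can distinguish $s$ from $s'$ from time $\mathrm{sep}(s,s')$ on. Thus $K_\theta(s)$ is the set of behaviors that it considers possible at time $\theta$, and this set shrinks as $\theta$ grows. A milestone gives the time at which something happens, with $\infty$ for "never". It need not be observable. Constants are milestones, and so is a milestone plus a constant.

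### 3.3. Execution games

As in [AGG+24], we call the controller Charlie and the environment Eve.

**Definition 3.2 (Execution game).** An *execution game* $G$ consists of a finite set $V$ of *events*, an *origin* $Z\in V$, a process $\Omega_X$ for each $X\in V$, and a finite set of *edges*. An edge $e:X\to Y$, with $X\ne Y$, carries a milestone $a_e$ of $\Omega_X$, bounded from below, and a milestone $b_e$ of $\Omega_Y$.

A *scenario* is a tuple $\omega\in\prod_X\Omega_X$, and a *schedule* is a function $t:V\to[0,\infty]$ with $t(Z)=0$. The schedule *executes* $X$ if $t(X)<\infty$. It *satisfies* $e:X\to Y$ in $\omega$ if
$$t(Y)+b_e(\omega_Y)\ \le\ t(X)+a_e(\omega_X).$$

Since $\infty\le\infty$, an edge acts like a rule. If the milestone $a_e$ occurs, then $b_e$ must occur too, and no later. Edges whose $a_e$ is constantly $\infty$ are vacuous, and we delete them. An event that launches nothing has a process with a single behavior.

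**Definition 3.3 (Strategy).** A *strategy* assigns a schedule $t_\omega$ to every scenario $\omega$ so that, for all $\omega,\omega'$ and $X$,
$$t_\omega(X)<\min_{Y\in V}\big(t_\omega(Y)+\mathrm{sep}(\omega_Y,\omega'_Y)\big)\quad\Longrightarrow\quad t_{\omega'}(X)=t_\omega(X).\tag{1}$$
It is *winning* if $t_\omega$ satisfies all the edges in every $\omega$. Charlie *wins* $G$ if he has a winning strategy.

The minimum in (1) is the first instant at which the two scenarios look different. As $\mathrm{sep}$ is positive, we have the following.

**Observation 3.4.** If $t_\omega$ executes $X$, then the time of $X$ does not change when we replace the behaviors of any events $Y$ with $t_\omega(Y)\ge t_\omega(X)$, including $X$ itself.

**Example 3.5.** A spacecraft has events $S$ (start a measurement), $C$ (transmit), and $R$ (reset the instrument). In the process of $Z$, a ground station becomes available at a time $y\in[20,30]$, which is announced at $y-15$. In the process of $S$, the measurement ends at a hidden time $h\in[4,10]$. A message then arrives at $\mu\in[h+1,h+3]$ and may report a jam. We require
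$$t(S)+h+2\le t(C)\le t(S)+h+6,\qquad y\le t(C)\le y+5,\qquad t(S)+j\le t(R)\le t(S)+j+1,$$
where $j=\mu$ in case of a jam and $j=\infty$ otherwise. These are six edges. The last two say that the reset takes place exactly when there is a jam.

## 4. A saturated network for execution games

In this section we add implied edges to the game, until every event can be scheduled by looking only at its neighbors.

### 4.1. Worst-case weights

**Definition 4.1 (Weight).** The *bounds* of an edge $e$ are $\underline a_e=\inf a_e$ and $\overline b_e=\sup b_e$. Its *weight* is $w(e)=\underline a_e-\overline b_e\in[-\infty,\infty)$. A nonnegative edge $e$ has the *deadline* $d_e=a_e-\overline b_e$. A negative edge $f$ has the *release* $r_f=b_f-\underline a_f$.

Note that $\inf d_e=w(e)$ and $\sup r_f=-w(f)$. An edge mentions two processes. The key fact is that Charlie can adapt to only one of them, and that the sign of the weight tells which.

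**Lemma 4.2 (Worst case).** *Consider a strategy that satisfies the edge in question in all scenarios.*

1. *If $e:P\to X$ is nonnegative, then $t_\omega(X)\le t_\omega(P)+d_e(\omega_P)$.*
2. *If $f:X\to Q$ is negative, then $t_\omega(Q)+r_f(\omega_Q)\le t_\omega(X)$. Moreover, $t_\omega(Q)<t_\omega(X)$ whenever $X$ is executed.*

Neither inequality mentions the process of $X$, so they can be chained. There are two cases.

**Definition 4.3 (Composition).** Let $e:P\to X$ be nonnegative and $f:X\to Q$ negative, with $P\ne Q$. Their *composition* $e\cdot f:P\to Q$ carries the milestones $d_e+\underline a_f$ and $b_f$. Its weight is $w(e)+w(f)$. An edge is *derived* if it is obtained from edges of $G$ by zero or more compositions.

**Definition 4.4 (Clash).** A nonnegative edge $e:P\to X$ and a negative edge $f:X\to P$ *clash at $P$* if there are $s,s'\in\Omega_P$, possibly equal, with
$$d_e(s)<\min\big(\mathrm{sep}(s,s'),\,r_f(s')\big).$$

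In words, $s$ needs $X$ before $s'$ allows it, and before the two can be distinguished. A *clash query* asks whether this happens. It involves one process and two of its milestones, each shifted by a constant.

In Example 3.5, composing at $C$ gives an edge $Z\to S$ with deadline $y-7$ and an edge $S\to Z$ with release $y-10$. They do not clash. If the announcement came only at $y-5$, the behaviors $y=20$ and $y=30$ would witness a clash, since $13<\min(15,20)$.

### 4.2. Alarms and waits

Charlie may not observe deadlines and releases. He must therefore act once a deadline *may* have come, and hold back until a release has *certainly* come.

**Definition 4.5 (Timers).** For a nonnegative edge $e:P\to X$ and a negative edge $f:X\to Q$, let
$$\alpha_e(s)=\inf\{\theta\ge0 : d_e(s')\le\theta\text{ for some }s'\in K_\theta(s)\},$$
$$\rho_f(s)=\inf\{\theta\ge0 : r_f(s')\le\theta\text{ for all }s'\in K_\theta(s)\},$$
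with $\inf\emptyset=\infty$. Given $\omega$ and $t$, we call $e$ an *alarm* for $X$, which *rings* at $t(P)+\alpha_e(\omega_P)$. We call $f$ a *wait* of $X$, which *expires* at $t(Q)+\rho_f(\omega_Q)$. The schedule *respects* the alarm if $t(X)$ is at most the ringing time, and the wait if $t(X)$ is at least the expiry time.

An edge $g$ *covers* an edge $g'$ if they have the same endpoints, $b_g=b_{g'}$, and $a_g\le a_{g'}$.

**Lemma 4.6 (Properties of timers).** *Let $e$ be nonnegative and $f$ negative.*

1. *$w(e)\le\alpha_e\le d_e$ and $r_f\le\rho_f\le-w(f)$. Hence a schedule that respects an edge satisfies it.*
2. *If $\sigma=\mathrm{sep}(s,s')$, then $\min(\rho_f(s),\sigma)=\min(\rho_f(s'),\sigma)$, and likewise for $\alpha_e$.*
3. *If $e:P\to X$ and $f:X\to P$ do not clash, then $\rho_f\le\alpha_e$.*
4. *Let $g$ cover $e\cdot f$. If $g$ is nonnegative, then $\alpha_g\le\alpha_e+w(f)$. If $g$ is negative, then $\rho_f\le\rho_g+w(e)$.*

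### 4.3. Building the network

**Definition 4.7 (Saturation).** A set $E$ of edges is *saturated* if every composition of two of its edges is covered by an edge of $E$. An event is *faulty* in $E$ if it lies on a cycle of negative edges of $E$, or if two edges of $E$ clash at it.

Let $G$ have $n$ events and $m\ge1$ edges. Every derived edge carries the milestones $a_e+c$ and $b_{e'}$, for two edges $e,e'$ of $G$ and a constant $c$. For each pair $(e,e')$ we store only the least $c$ found so far. The stored set $E$ thus has at most $m^2$ edges, and it covers every edge ever inserted.

Initially $E$ holds the edges of $G$, and the set $\Phi$ of *finished* events is empty. While $\Phi\ne V$, we perform two steps.

1. For each $Q\notin\Phi$, run $n$ *rounds*. A round simultaneously inserts all compositions $e\cdot f$ with $f:X\to Q$ and $X\in\Phi$.
2. If some $Q\notin\Phi$ has no incoming negative edge from outside $\Phi$, add it to $\Phi$. Otherwise the negative edges contain a cycle, and we stop and report one of its events.

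When $\Phi=V$, we look for a clash in $E$ and report the event at which it occurs, if any.

**Theorem 4.8 (Cost of saturation).** *Given the bounds of the edges of $G$, the procedure uses $O(n^2m^3)$ arithmetic operations and $O(m^3)$ clash queries. It computes a set $E$ of derived edges that covers those of $G$. Either it reports a faulty event, or $E$ is saturated and has none.*

*Proof.* The edges that enter a finished event never change. We first show that, after step 1, all the compositions considered in that step are covered.

Fix $Q\notin\Phi$ and a target milestone $b$ of $Q$. Let $\lambda(X)$ be the least $\underline a_f$ among the stored edges $f:X\to Q$ with $b_f=b$. There is a negative such edge exactly when $\lambda(X)<\sup b$. In that case, compositions with an edge attaining $\lambda(X)$ cover those with the others. So a round performs the updates
$$\lambda(P):=\min\big(\lambda(P),\,w(e)+\lambda(X)\big)$$
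for the nonnegative edges $e:P\to X$ with $P\ne Q$, $X\in\Phi$, and $\lambda(X)<\sup b$.

Suppose that a chain of such updates visits an event twice. Since $w(e)\ge0$, removing the loop increases none of the later values, so the later updates remain enabled. Hence $\lambda$ is stable after $n-1$ rounds, and the last round inserts all the required compositions.

When $Q$ is finished, all its incoming negative edges come from events finished earlier. All compositions that end in $Q$ are then covered, and they remain so. At the end $E$ is therefore saturated, and its negative edges are acyclic.

Only edges attaining some $\lambda(X)$ are needed as second factors. The same holds in clash queries, since these edges have the largest releases. There are at most $m^3$ relevant pairs, and at most $n^2$ rounds for each $Q$. ∎

The numbers stay small. If all finite bounds in $G$ have absolute value at most $B$, then all weights are at most $2B$, because $w(e\cdot f)<w(e)$. Also $\underline a_{e\cdot f}=w(e)+\underline a_f$ exceeds $\underline a_f$ by an amount in $[0,2B]$. Hence all constants are $O(n^2B)$.

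### 4.4. Soundness and completeness

**Lemma 4.9 (Soundness).** *Let $E$ be a set of derived edges. Every winning strategy respects all the edges of $E$ in every scenario. It never executes a faulty event of $E$, nor an event from which a faulty one is reachable along edges of $G$. If a negative edge of $E$ leaves $Z$, no winning strategy exists.*

For the converse, we show that alarms and waits never contradict each other.

**Lemma 4.10 (No dead ends).** *Let $E$ be saturated and free of clashes, and fix a scenario and a schedule. Let an alarm $e:P\to X$ ring at $\tau<\infty$, and let $f:X\to Q$ be a wait. Suppose that the schedule respects the waits of $P$, and the alarms for $Q$ that ring strictly before $\tau$. Then $f$ expires by $\tau$.*

**Lemma 4.11 (Completeness).** *Let $E$ be finite and saturated, with no faulty event and no negative edge leaving $Z$. Then*
$$t^*_\omega(X)=\max\Big(\{0\}\cup\{\,t^*_\omega(Q)+\rho_f(\omega_Q) : f:X\to Q\text{ is a negative edge of }E\,\}\Big)\tag{2}$$
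*defines a strategy that respects all the edges of $E$ in every scenario.*

## 5. Controller synthesis

### 5.1. From the network to the controller

**Theorem 5.1 (Controller synthesis).** *Let $G$ be an execution game with $n$ events, $m$ edges, and arbitrary processes. Given the bounds of its edges, $O(n^3m^3)$ arithmetic operations and $O(nm^3)$ clash queries suffice to decide whether Charlie wins. If he does, they also yield a set $U$ of events, and a set $E$ of at most $m^2$ edges between the other events, with the following properties.*

1. *A strategy is winning if and only if, in every scenario, it executes no event of $U$ and respects the alarms and waits of $E$.*
2. *Suppose that a schedule respects the waits of $P$ and all alarms that ring before $\tau$. If an alarm $P\to X$ rings at $\tau$, then all the waits of $X$ expire by $\tau$.*
3. *The strategy $t^*$, given by (2) outside $U$ and by $\infty$ on $U$, is winning. Every winning strategy $t$ satisfies $t^*_\omega(X)\le t_\omega(X)$ for all $\omega$ and $X$.*

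*Proof.* Start with $U=\emptyset$, and run the procedure of Theorem 4.8 on the game restricted to $V\setminus U$. If it reports a faulty event, add to $U$ this event and all those that reach it along edges of $G$, and start again. There are at most $n$ runs.

All computed edges are derived in $G$. By Lemma 4.9, no winning strategy executes an event of $U$. So Charlie loses if $Z$ enters $U$. He also loses if the final set $E$ has a negative edge leaving $Z$. Assume that neither happens.

In item 1, necessity is Lemma 4.9. For sufficiency, an edge of $G$ with source in $U$ holds because its right-hand side is $\infty$. Any other edge has its target outside $U$, since $U$ is closed under predecessors. It is thus covered by an edge of $E$, which is satisfied by Lemma 4.6(1).

Item 2 follows from Lemma 4.10.

For item 3, events that are never executed do not affect the minimum in (1). So $t^*$ is a strategy for $G$ by Lemma 4.11, and it is winning by item 1. Every winning strategy respects the waits. Induction along the acyclic negative edges then gives $t_\omega\ge t^*_\omega$. ∎

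Items 1 and 2 describe the most permissive controller. An executive may execute an event outside $U$ at any moment between its last wait and its first alarm. No such choice leads to a dead end, and no other choice is safe. By Lemma 4.6(2), each timer depends only on the past observations of one process.

In Example 3.5, $S$ may start at any time in $[y-10,y-7]$. The earliest strategy starts it at $y-10$, and transmits at $\max\big(y,\ t(S)+\min(12,\mu+1)\big)$.

The theorem also covers discrete time. If $\mathrm{sep}$ and the milestones take integer or infinite values, then so do the timers and $t^*$.

Clash queries cannot be avoided, since each is itself a game. Indeed, Charlie wins the game with a nonnegative edge $Z\to X$ and a negative edge $X\to Z$ exactly when they do not clash. The theorem also shows that Eve needs very few behaviors.

**Corollary 5.2.** *Suppose that all bounds are attained and that Charlie loses $G$. Then he still loses when each $\Omega_X$ is restricted to at most $\deg(X)+2$ suitable behaviors, where $\deg(X)$ is the number of edges of $G$ incident with $X$.*

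*Proof.* Keep one behavior attaining each bound. If $X$ was reported because of a clash, also keep the two behaviors that witness it. If nothing is kept, keep any behavior. Restriction creates no clash, so the same execution of the algorithm is valid for the restricted game. ∎

### 5.2. Answering the queries

We consider four ways of presenting a process. All constants are integers written in binary, and every process is assumed to have a behavior.

**DBMs.** The behaviors are the real solutions $s$ of a DBM $D$ with finite entries, where $s_0=0$. The points in a set $O$ are visible, and are positive in every solution. We let $\mathrm{sep}(s,s')$ be the least $\min(s_i,s'_i)$ over the $i\in O$ with $s_i\ne s'_i$. Milestones have the form $s_k+c$. A reaction delay is modeled by hiding a point and showing a later copy of it.

**Finite automata.** The behaviors are the infinite runs of a nondeterministic automaton in which every state has a successor. Transitions are labeled by observations, and $\mathrm{sep}(s,s')$ is the first step $i\ge1$ at which the labels differ. Milestones have the form $\mathrm{first}_F+c$, where $\mathrm{first}_F$ is the time of the first visit to a set $F$ of states.

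**Timed automata.** The behaviors are the time-divergent runs of a timed automaton [AD94]. Transitions are silent or carry an observation, and none is observed at time $0$. We let $\mathrm{sep}(s,s')$ be the least $\theta$ such that the timed observations in $[0,\theta]$ differ. Milestones are as for finite automata.

**Synchronization rules.** The behaviors are the solution plans of a set of state variables and arbitrary rules. Some variables are visible, and $\mathrm{sep}(s,s')$ is one plus the first time at which their actions differ. A milestone is the time of the first occurrence of a given action, plus a constant.

**Theorem 5.3 (Complexity).** *Deciding whether Charlie wins an execution game is*

1. *in P for processes given by DBMs;*
2. *in P for processes given by finite automata;*
3. *PSPACE-complete for processes given by timed automata;*
4. *EXPSPACE-complete for processes given by synchronization rules.*

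*The sets $U$ and $E$ of Theorem 5.1 are computed within the same bounds. For a DBM process, the wait with release $r_f(s)=s_k+c$ is*
$$\rho_f(s)=\min_{i\in O\cup\{0\}}\big(s_i+\max(0,\,D[k,i]+c)\big).\tag{3}$$

For DBM processes, (2) and (3) express the earliest strategy as a polynomial-size circuit of minima, maxima, and fixed delays.

**Corollary 5.4.** *Dynamic controllability of a flexible plan with external timelines, as defined in Section 3.1, is decidable in polynomial time. If the plan is controllable, its earliest strategy is computable in polynomial time.*

*Proof.* The events are $Z$ and the ends of the controllable tokens. The ends of external tokens belong to the process of $Z$, with the assumption as DBM. The end of any other uncontrollable token belongs to the last event before it on its timeline, or to $Z$ if there is none. Its duration bounds go into the DBM of that event. Integer and real behaviors give the same answers, as noted in the appendix.

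Split the remaining requirements into difference constraints. A constraint within one process does not depend on Charlie, and is compared with an entry of its DBM. The others are edges. All waits are finite, so $t^*$ executes every event outside $U$ in every scenario. The plan is therefore controllable exactly when Charlie wins and $U=\emptyset$. ∎

The same translation applies to STNUs with hidden points and positive contingent durations, by taking as a process the tree of contingent links rooted at each controllable point. This recovers the polynomial bound of [BM23] for such networks.

## 6. Conclusions and Future Work

For a finite plan with conjunctive timing constraints and independent processes, controller synthesis reduces to worst-case propagation and a test on pairs of behaviors. Nondeterminism and partial observation are paid for within each process, and no deterministic arena is required.

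The result does not solve general timeline-based games, where Charlie also chooses his values and the witnesses of the rules. Known lower bounds limit how far it can extend. If the process of $Z$ could announce the behaviors of the others, we would obtain weak controllability of STNUs, which is coNP-hard [MM99]. Edges that depend on further processes lead to conditional temporal networks, and disjunctions of edges lead to disjunctive ones. Dynamic controllability is PSPACE-complete for both [CR16, BW19].

We have not tried to optimize the polynomial in Theorem 5.1, and the shortest-path techniques developed for STNUs may lower it. Another direction is to use the small counterexamples of Corollary 5.2 to guide a planner toward controllable plans.

## References

- [AD94] R. Alur, D. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
- [AGG+24] R. Acampora, L. Geatti, N. Gigante, A. Montanari, V. Picotti. Controller synthesis for timeline-based games. *Logical Methods in Computer Science* 20(3), 2024.
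- [BDMP03] P. Bouyer, D. D'Souza, P. Madhusudan, A. Petit. Timed control with partial observability. CAV 2003.
- [BM23] A. Bit-Monnot, P. Morris. Dynamic controllability of temporal plans in uncertain and partially observable environments. *Journal of Artificial Intelligence Research* 77, 2023.
- [BMW18] N. Bhargava, C. Muise, B. Williams. Variable-delay controllability. IJCAI 2018.
- [BW19] N. Bhargava, B. Williams. Complexity bounds for the controllability of temporal networks with conditions, disjunctions, and uncertainty. arXiv:1901.02307, 2019.
- [CG13] F. Cassez, A. Grastien. Predictability of event occurrences in timed systems. FORMATS 2013.
- [CO15] M. Cialdea Mayer, A. Orlandini. An executable semantics of flexible plans in terms of timed game automata. TIME 2015.
- [COU16] M. Cialdea Mayer, A. Orlandini, A. Umbrico. Planning and execution with flexible timelines: a formal account. *Acta Informatica* 53, 2016.
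- [CR16] M. Cairo, R. Rizzi. Dynamic controllability of conditional simple temporal networks is PSPACE-complete. arXiv:1608.08545, 2016.
- [DGMS18] D. Della Monica, N. Gigante, A. Montanari, P. Sala. A novel automata-theoretic approach to timeline-based planning. KR 2018.
- [DMS25] D. Della Monica, A. Montanari, P. Sala. Synthesis of timeline-based planning strategies avoiding determinization. arXiv:2507.17988, 2025.
- [GL09] S. Genc, S. Lafortune. Predictability of event occurrences in partially-observed discrete-event systems. *Automatica* 45, 2009.
- [GM13] Y. Gonczarowski, Y. Moses. Timely common knowledge. TARK 2013.
- [GMC+18] N. Gigante, A. Montanari, M. Cialdea Mayer, A. Orlandini, M. Reynolds. A game-theoretic approach to timeline-based planning with uncertainty. arXiv:1807.04837, 2018.
- [GMCO17] N. Gigante, A. Montanari, M. Cialdea Mayer, A. Orlandini. Complexity of timeline-based planning. ICAPS 2017.
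- [GMO+20] N. Gigante, A. Montanari, A. Orlandini, M. Cialdea Mayer, M. Reynolds. On timeline-based games and their complexity. *Theoretical Computer Science* 815, 2020.
- [Hun09] L. Hunsberger. Fixing the semantics for dynamic controllability and providing a more practical characterization of dynamic execution strategies. TIME 2009.
- [JHCK01] S. Jiang, Z. Huang, V. Chandra, R. Kumar. A polynomial algorithm for testing diagnosability of discrete-event systems. *IEEE Transactions on Automatic Control* 46, 2001.
- [MM99] P. Morris, N. Muscettola. Managing temporal uncertainty through waypoint controllability. IJCAI 1999.
- [MMV01] P. Morris, N. Muscettola, T. Vidal. Dynamic control of plans with temporal uncertainty. IJCAI 2001.
- [Mof07] M. Moffitt. On the partial observability of temporal uncertainty. AAAI 2007.
- [Mor14] P. Morris. Dynamic controllability and dispatchability relationships. CPAIOR 2014.
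- [Mus94] N. Muscettola. HSTS: integrating planning and scheduling. In *Intelligent Scheduling*, 1994.
- [Rei84] J. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences* 29, 1984.

## Appendix A

### Proof of Lemma 4.2

(1) We may assume that the right-hand side is finite. Then the edge forces $X$ to be executed. If $t_\omega(X)<t_\omega(P)$, the claim holds because $d_e\ge w(e)\ge0$. Otherwise, by Observation 3.4, replacing $\omega_X$ changes the time of neither $P$ nor $X$. Hence
$$t_\omega(X)+b_e(s)\le t_\omega(P)+a_e(\omega_P)\qquad\text{for all }s\in\Omega_X,$$
and we take the supremum over $s$.

(2) We may assume that $X$ is executed. Suppose that $t_\omega(Q)\ge t_\omega(X)$. Since $w(f)<0$, we can change $\omega$ at $X$ and $Q$ into a scenario $\omega'$ with $a_f(\omega'_X)<b_f(\omega'_Q)$. By Observation 3.4, $t_{\omega'}(X)=t_\omega(X)$. As $f$ is satisfied in $\omega'$, we get $t_{\omega'}(Q)<t_{\omega'}(X)$. Now apply Observation 3.4 to $Q$ in $\omega'$, and restore the two behaviors. This gives $t_\omega(Q)=t_{\omega'}(Q)<t_\omega(X)$, a contradiction.

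So $t_\omega(Q)<t_\omega(X)$, and replacing $\omega_X$ changes neither time. Hence $t_\omega(Q)+b_f(\omega_Q)\le t_\omega(X)+a_f(s)$ for all $s\in\Omega_X$, and we take the infimum over $s$. ∎

### Proof of Lemma 4.6

Let $A_e(s)$ and $R_f(s)$ be the sets whose infima define $\alpha_e(s)$ and $\rho_f(s)$.

(1) Every element of $A_e(s)$ is at least $\inf d_e=w(e)$, and $d_e(s)\in A_e(s)$ if it is finite. Every element of $R_f(s)$ is at least $r_f(s)$, because $s\in K_\theta(s)$. Also $-w(f)=\sup r_f$ belongs to $R_f(s)$ if it is finite. The last claim follows from $b_e\le\overline b_e$ and $\underline a_f\le a_f$.

(2) For $\theta<\sigma$ we have $K_\theta(s)=K_\theta(s')$. So $R_f(s)$ and $R_f(s')$ agree on $[0,\sigma)$, and so do $A_e(s)$ and $A_e(s')$.

(3) Let $\theta\in A_e(s)$, with witness $s'$. Every $s''\in K_\theta(s)$ has $\mathrm{sep}(s',s'')>\theta\ge d_e(s')$. As there is no clash, $r_f(s'')\le d_e(s')\le\theta$. Thus $\theta\in R_f(s)$.

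(4) If $g$ is nonnegative, then $w(f)$ is finite and $0\le d_g\le d_e+w(f)$. Let $\theta\in A_e(s)$, with witness $s'$, and put $\theta'=\theta+w(f)$. Then $0\le d_g(s')\le\theta'<\theta$, so $s'\in K_{\theta'}(s)$ and $\theta'\in A_g(s)$.

If $g$ is negative, then $\underline a_g\le w(e)+\underline a_f$ gives $r_f\le r_g+w(e)$. Let $\theta\in R_g(s)$ and put $\theta'=\theta+w(e)$. Since $K_{\theta'}(s)\subseteq K_\theta(s)$, we have $\theta'\in R_f(s)$. ∎

### Proof of Lemma 4.9

Fix a winning strategy. If it satisfies $e:P\to X$ and $f:X\to Q$ in all scenarios, and $e\cdot f$ is defined, then Lemma 4.2 gives
$$t_\omega(Q)+r_f(\omega_Q)\le t_\omega(X)\le t_\omega(P)+d_e(\omega_P).$$
Adding $\underline a_f$ shows that it satisfies $e\cdot f$. By induction it satisfies all derived edges, so Lemma 4.2 applies to all of them.

*Alarms.* Let $e:P\to X$ be nonnegative, let $P$ be executed in $\omega$, and let $\theta\in A_e(\omega_P)$ have witness $s'$. Let $\omega'$ be $\omega$ with $s'$ at $P$. The time of $P$ is unchanged, and
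$$t_{\omega'}(X)\le t_{\omega'}(P)+\theta<t_{\omega'}(P)+\mathrm{sep}(s',\omega_P).$$
By (1), $t_\omega(X)=t_{\omega'}(X)\le t_\omega(P)+\theta$. Taking the infimum over $\theta$ shows that the alarm is respected.

*Waits.* Let $f:X\to Q$ be negative, let $X$ be executed in $\omega$, and put $\theta=t_\omega(X)-t_\omega(Q)>0$. By (1), replacing $\omega_Q$ with any $s'\in K_\theta(\omega_Q)$ changes neither time. So $r_f(s')\le\theta$ for all such $s'$, and $\rho_f(\omega_Q)\le\theta$.

*Faulty events.* If an event on a cycle of negative edges were executed, times would strictly decrease around the cycle. Next, let $e:P\to X$ and $f:X\to P$ clash through $s,s'$, and let $P$ be executed in some scenario, at time $p$. Give $P$ the behavior $s$. It is still executed at $p$, and $X$ is executed by $p+d_e(s)$. By (1), $X$ has the same time when $P$ has the behavior $s'$. But then this time is at least $p+r_f(s')>p+d_e(s)$, a contradiction.

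*Predecessors.* Let $e:X\to Y$ be an edge of $G$, and let $X$ be executed in some scenario. Giving $X$ a behavior with finite $a_e$ forces $Y$ to be executed. So if $Y$ is never executed, neither is $X$.

Finally, a negative edge $Z\to Q$ would give $t_\omega(Q)<0$. ∎

### Proof of Lemma 4.10

We have $\tau=t(P)+\alpha_e(\omega_P)$, and must show that $t(Q)+\rho_f(\omega_Q)\le\tau$. If $Q=P$, this is Lemma 4.6(3). Otherwise some $g\in E$ covers $e\cdot f$, and we use items 1 and 4 of that lemma.

If $g$ is negative, it is a wait of $P$, and so it is respected. Thus
$$t(Q)+\rho_f(\omega_Q)\le t(Q)+\rho_g(\omega_Q)+w(e)\le t(P)+w(e)\le\tau.$$

If $g$ is nonnegative, it is an alarm for $Q$ that rings by $\tau+w(f)<\tau$, and so it is respected. Thus $t(Q)\le\tau+w(f)$, and we conclude by $\rho_f\le-w(f)$. ∎

### Proof of Lemma 4.11

The negative edges are acyclic, so (2) is well defined, and $t^*_\omega(Z)=0$. Both inductions below treat $Q$ before $X$ whenever there is a negative edge $X\to Q$.

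*Condition (1).* Fix $\omega,\omega'$, and let $\theta$ be the minimum in (1) for $t^*_\omega$. We prove that
$$\min(t^*_\omega(X),\theta)=\min(t^*_{\omega'}(X),\theta),$$
which implies (1). Truncation at $\theta$ commutes with maxima, so it suffices to compare the truncated expiry times of each wait $f:X\to Q$. If $t^*_\omega(Q)\ge\theta$, then $t^*_{\omega'}(Q)\ge\theta$ by induction, and both expiry times are at least $\theta$. Otherwise $Q$ has the same time $q$ in both scenarios, and $\theta-q\le\mathrm{sep}(\omega_Q,\omega'_Q)$. Lemma 4.6(2) then applies.

*Timers.* Waits are respected by construction. Let an alarm for $X$ ring at $\tau<\infty$. For every wait $X\to Q$, the alarms for $Q$ are respected by induction, so the wait expires by $\tau$ by Lemma 4.10. As $\tau\ge0$, we get $t^*_\omega(X)\le\tau$. ∎

### Proof of Theorem 5.3

By Theorem 5.1 and the estimate on constants in Section 4.3, the upper bounds only require us to compute bounds and answer clash queries.

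**DBMs.** Bounds are read off $D$. Consider a query with deadline $s_h+c$ and release $s_k+c'$. Given two behaviors $s,s'$, subtract $s_h+c$ from all their coordinates. A clash exists exactly when there are solutions $x,x'$ of $D$ with $x_0=x'_0$, $x_h=-c$, $x'_k+c'>0$, and
$$x_i=x'_i\quad\text{or}\quad\min(x_i,x'_i)>0\qquad\text{for all }i\in O.\tag{4}$$

For $J\subseteq O$, let $\Sigma_J$ consist of the two copies of $D$ and the equations $x_0=x'_0$, $x_h=-c$, and $x_i=x'_i$ for $i\in J$. This is a bounded system of difference constraints. If it is consistent, it has a greatest solution, which shortest paths compute.

Start with $J=\emptyset$. Suppose that the greatest solution has $\min(x_i,x'_i)\le0$ for some $i\in O\setminus J$. Then so does every solution, and (4) forces $x_i=x'_i$. We add $i$ to $J$ and repeat. No solution of (4) is lost in this way. After at most $|O|$ additions, either the system is inconsistent and there is no clash, or its greatest solution satisfies (4). In the second case there is a clash exactly when this solution has $x'_k+c'>0$.

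To prove (3), fix $s$ and $\theta\ge0$, and let $I=\{i\in O\cup\{0\}: s_i\le\theta\}$. The greatest solution that agrees with $s$ on $I$ has $k$-th coordinate $\min_{i\in I}(s_i+D[k,i])$. It is pointwise at least $s$, so it belongs to $K_\theta(s)$, and it is the greatest element of this set. Thus $\theta\in R_f(s)$ exactly when some $i\in O\cup\{0\}$ has $s_i\le\theta$ and $s_i+D[k,i]+c\le\theta$. This is (3).

Greatest solutions of integer systems are integral. So the test and the formula also hold when only integer behaviors are allowed.

**Finite automata.** Let the automaton have $N$ states. The infimum of $\mathrm{first}_F$ is the length of a shortest initial path to $F$. Its supremum is the largest number of states on an initial path that avoids $F$. Both are infinite or at most $N$.

Consider a query with deadline $d=\mathrm{first}_F+c\ge0$ and release $\mathrm{first}_H+c'$. If $\inf d<c'$, there is a clash with $s'=s$. Otherwise there is a clash exactly when, for some $\theta\ge\max(0,c,c')$, there are two runs such that

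- the first visits $F$ by time $\theta-c$;
- their observations agree up to time $\theta$, inclusive;
- the second avoids $H$ up to time $\theta-c'$, inclusive.

Indeed, a clash gives these conditions with $\theta=d(s)$, and the converse is immediate.

Take the product of two copies of the automaton, with two flags that record the visits to $F$ and $H$. Until the earliest of the three instants, the runs form a path of arbitrary length with equal labels. The two remaining stretches have lengths determined by $c$ and $c'$, and in each the labels are either equal or unconstrained. Graph reachability and repeated squaring of Boolean matrices decide the query in polynomial time.

Alternatively, the path can be guessed while storing two states, two flags, and one binary counter. Only finite runs were used. So the argument remains valid if the behaviors are any set of infinite runs that contains an extension of every finite run.

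**Timed automata.** Applying an increasing bijection of $[0,1)$ to the fractional parts of all timestamps maps behaviors to behaviors. Hence the finite bounds of $\mathrm{first}_F$ are integers. Add a clock that is reset at every integer instant, and keep the regions from which time can diverge. The bounds are found by counting resets along paths of this region graph, as in the previous case. This takes polynomial space, and finite bounds are at most exponential.

A clash is characterized by the same three conditions, now with real $\theta$. We run two copies of the automaton with an observer, which guesses the three instants and checks their distances with additional clocks. The observer checks that the first copy has visited $F$ by $\theta-c$. It synchronizes the observable transitions until some instant strictly after $\theta$. It keeps the second copy outside $H$ until some instant strictly after $\theta-c'$. The resulting timed automaton has polynomial size, and it has a time-divergent run exactly when there is a clash. This is decidable in polynomial space [AD94].

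**Synchronization rules.** We use a nondeterministic automaton for solution plans whose states have exponentially many bits. Such automata are due to [DGMS18], and we include a short construction. The automaton reads the set of actions at each time point. Let $M$ exceed all finite constants by one.

A *partial match* of an existential statement marks each of its terms, including those of the trigger, as pending or as matched with an age capped at $M$. A step increases the ages and matches some pending terms with corresponding actions of the current letter. The end of a token is matched exactly when its start was matched earlier and its ending action is read. When $T'$ is matched, every atom $T\le_{l,u}T'$ requires $T$ to be matched, possibly in the same step, with age in $[l,u]$. There are exponentially many partial matches.

A state holds a set of partial matches, the last letter, and the value and capped age of the current token of each variable. The latter enforce successors and durations. Initially the set holds a fully pending match of one statement of each rule without trigger. A transition may add fully pending matches. It then replaces each match by *at least one* of its successors. For every rule whose trigger starts in the current letter, one of these steps must match the start of the trigger. The automaton accepts when all timelines have ended together and no stored term is pending.

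In an accepting run, following a stored match backward and forward yields a complete match for each trigger. Conversely, choosing one match for each trigger of a solution plan, and for each rule without trigger, yields an accepting run.

After acceptance, let the automaton move to a sink with empty observations. Discard the states that cannot reach the sink, a condition decidable in exponential space. The behaviors then correspond to the runs that reach the sink, and every finite run extends to one of them. Several runs for the same plan affect neither bounds nor clashes. The arguments for finite automata now apply. Bounds have exponentially many bits, and each query takes nondeterministic, hence deterministic, exponential space.

**Lower bounds.** Take a single edge $e:Z\to X$ whose milestone $b_e$ never occurs. Charlie wins exactly when $a_e$ occurs in no behavior of the process of $Z$. For timed automata, this is the complement of location reachability, which is PSPACE-hard [AD94]. Silent self-loops ensure that every finite run extends to a divergent one.

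For rules, take a planning problem and add a variable with a single, repeatable value of unit duration. Make this value the trigger of all rules without trigger. The empty plan is now a solution. The new value occurs in some solution exactly when the original problem has a nonempty solution, which is EXPSPACE-hard to decide [GMCO17]. Both PSPACE and EXPSPACE are closed under complement. ∎
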